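\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,mathrsfs,xspace}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newcommand{\defprob}[3]{
\begin{tcolorbox}[colback=gray!5!white,colframe=gray!75!black]
#1\\ {\bf Input:} #2\\ {\bf Question:} #3
\end{tcolorbox}}

\newcommand{\sbcffa}{\textnormal{\textsc{Sb-CFFA}}\xspace}
\newcommand{\sbmwis}{\textnormal{\textsc{Sb-MWIS}}\xspace}
\newcommand{\clique}{\textnormal{\textsc{Clique}}\xspace}
\newcommand{\fpt}{\ensuremath{\mathsf{FPT}}\xspace}
\newcommand{\wone}{\ensuremath{\mathsf{W}[1]}\xspace}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Code}{\mathcal{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ptime}{|\mathscr{J}|^{\Oh(1)}}
\newcommand{\free}{\mathsf{free}}
\newtheorem{clm}{Claim}
\newtheorem{obs}{Observation}

\begin{document}

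\title{How fast can one find a small conflict free bundle?\\ Tight bounds on bipartite and triangle free graphs unless FPT${}={}$W[1]}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{How fast can one find a small conflict free bundle?}
\institute{}
\maketitle

\begin{abstract}
Gupta, Jain and Saurabh reduced fair allocation of conflicting jobs in bundles of bounded size to the problem of finding a heaviest independent set with at most $k$ vertices. They solved the latter in time $(f^{-1}(k))^k$, up to a polynomial factor, on every hereditary class whose $x$-vertex graphs have independent sets of size $f(x)$. We determine how far this bound can be improved, up to a constant factor in the exponent and assuming $\fpt\neq\wone$.

An exchange argument gives time $(e+e f^{-1}(k)/k)^k$, and $6.75^k$ on bipartite graphs. Our main result is a matching lower bound. For every $f$ that satisfies mild regularity conditions, time $(f^{-1}(k)/k)^{o(k)}$ on the largest such class would imply $\fpt=\wone$. The same collapse follows from time $2^{o(k)}$ on bipartite graphs, and from time $k^{o(k)}$ on triangle free graphs, or even on graphs of any fixed odd girth. The bounds carry over to size bounded fair allocation with any fixed number of agents. The reductions are deterministic and do not use the Exponential Time Hypothesis.

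\keywords{Conflict free allocation \and independent set \and triangle free graphs \and lower bounds \and parameterized complexity.}
\end{abstract}

\section{Introduction}

Suppose that a volunteer has agreed to take on at most $k$ tasks from a long list. Some pairs of tasks clash, and she wants the most rewarding selection without a clash. Suppose also that every long enough part of the list contains $k$ compatible tasks. Then it is easy to keep her busy. It is less clear how to find her best selection, since one attractive task may rule out many that are almost as good. This article is about the cost of that search.

The question comes from fair allocation under conflicts. Chiarelli et al.~\cite{Chiarelli} studied the classical complexity of giving agents disjoint independent sets of a conflict graph so as to maximize the least utility. Gupta, Jain and Saurabh~\cite{GJS} began the parameterized study of this problem, which Bandopadhyay et al.~\cite{BBG} continued. They considered the following version with bounded bundles, and its special case of one agent.

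\defprob{{\sc Size bounded-Conflict free Fair Allocation} (\sbcffa)}{A conflict graph $\mathcal H$ whose vertices are jobs, $n$ agents with additive utility functions given by non-negative integers, and positive integers $s$ and $\eta$.}{Can the agents be given pairwise disjoint independent sets of $\mathcal H$, each of size at most $s$, so that every agent has utility at least $\eta$?}

\defprob{{\sc Size bounded-Maximum Weight Independent Set} (\sbmwis)}{A graph $G$, weights $w\colon V(G)\to\mathbb N$, and positive integers $k$ and $\rho$.}{Is there an independent set $S$ with $|S|\le k$ and $w(S)\ge\rho$?}

Let $f$ be an increasing bijection of $[0,\infty)$. A hereditary graph class is an \emph{$f$-independence friendly class} ($f$-ifc) if each of its graphs on $x$ vertices has an independent set of size at least $f(x)$. Gupta et al.~\cite{GJS} introduced these classes and solved \sbmwis on them in time $(f^{-1}(k))^k\ptime$, where $|\mathscr J|$ is the input size. This gives $(2k)^k\ptime$ on bipartite graphs and $(4k^2)^k\ptime$ on triangle free graphs. The same general bound appears in~\cite{BBG}. Both of these running times have exponent $\Theta(k\log k)$. We show that the logarithm can be removed from the first, and that it cannot be removed from the second unless $\fpt=\wone$.

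Budgeted independent sets were studied earlier by Bandyapadhyay~\cite{Band}. Kalra et al.~\cite{Kalra} proved that \sbmwis is {\sf NP}-hard on bipartite graphs, and Doron-Arad and Shachnai~\cite{DS} proved hardness results on bipartite graphs for versions in which vertices have different costs. On graphs of bounded degeneracy, a single exponential algorithm already follows from the independence covering lemma of Lokshtanov et al.~\cite{LPSSZ}. On triangle free graphs, random constructions have been used to show that {\sc Independent Set} is hard to approximate~\cite{BTTW,Bonnet}.

Lower bounds with exponent $k\log k$ have traditionally been derived from the Exponential Time Hypothesis (ETH)~\cite{LMS}. We know of no such bound for \sbmwis on an independence friendly class, even under ETH. Moreover, subexponential algorithms for {\sc 3-SAT} have recently been reported; see the account of Kundu et al.~\cite{AfterETH}. That paper and the work of Molter~\cite{Molter} derive running time lower bounds from $\fpt\ne\wone$ instead. This is the only complexity assumption that we use.

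\subsection{Our Results and Methods}

\noindent{\bf Conventions.} We assume throughout that $\lceil f^{-1}(k)\rceil$ can be computed in time $k^{\Oh(1)}$. In the lower bounds, $o(k)$ has its usual effective meaning: it is at most $k/\iota(k)$ for a computable, nondecreasing, unbounded function $\iota$. We write $[x]=\{1,\dots,x\}$, and $\log$ is to base two. The quantity that governs the running time is
\[
r(x)=f^{-1}(x)/x .
\]

\noindent{\bf How much can be saved.} Our first result replaces $f^{-1}(k)$ by $\Oh(r(k))$ in the base of the running time.

\begin{theorem}\label{thm:algo}
On every $f$-ifc, \sbmwis can be solved in time
\[
\binom{\lceil f^{-1}(k)\rceil+k-1}{k}\ptime\ \le\ \bigl(e\,(r(k)+1)\bigr)^k\ptime .
\]
In particular, it can be solved in time $6.75^k\ptime$ on bipartite graphs.
\end{theorem}

\noindent{\bf How much cannot be saved.} On bipartite graphs, the exponent has to be linear.

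\begin{theorem}\label{thm:bip}
Unless $\fpt=\wone$, \sbmwis cannot be solved in time $2^{o(k)}\ptime$ on bipartite graphs, even with weights in unary.
\end{theorem}

Call $f$ \emph{regular} if $r$ is nondecreasing and, for some constant $C$, we have $r(x)\ge2$ and $r(2x)\le C\,r(x)$ for all $x>0$. Examples are given by $r(x)=2$, $r(x)=\log(x+4)$ and $r(x)=x+2$. (If $r(1)<2$, then an $f$-ifc contains only edgeless graphs.) Let $\G_f$ be the largest $f$-ifc, that is, the union of all of them. Let $\G_{f,g}$ consist of the graphs in $\G_f$ that have no odd cycle of length at most $2g+1$. The following is our main result.

\begin{theorem}\label{thm:main}
Let $f$ be regular and let $g\ge1$ be an integer. Unless $\fpt=\wone$, \sbmwis cannot be solved in time $r(k)^{o(k)}\ptime$ on $\G_{f,g}$, even with weights in unary.
\end{theorem}

A triangle free graph with independence number $\alpha$ has maximum degree at most $\alpha$, and so at most $\alpha(\alpha+1)$ vertices. Hence, for $r(x)=x+2$, the class $\G_{f,1}$ is exactly the class of triangle free graphs. More generally, we obtain the following.

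\begin{corollary}\label{cor:subgraph}
Let $D$ be a fixed graph that is not bipartite, such as a triangle. On graphs with no subgraph isomorphic to $D$, \sbmwis can be solved in time $k^{\Oh(k)}\ptime$, but not in time $k^{o(k)}\ptime$ unless $\fpt=\wone$.
\end{corollary}

\noindent{\bf Back to allocation.} The same function governs the dependence of \sbcffa on the bundle size.

\begin{corollary}\label{cor:cffa}
Let $f$ be regular. On $\G_f$, \sbcffa can be solved in time $2^{\Oh(ns)}r(s)^s\ptime$. Unless $\fpt=\wone$, for every fixed $n\ge1$ and $g\ge1$ it cannot be solved in time $r(s)^{o(s)}\ptime$ on $\G_{f,g}$, nor in time $2^{o(s)}\ptime$ on bipartite graphs, even if all agents have the same utility function.
\end{corollary}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\setlength{\tabcolsep}{7pt}
\begin{tabular}{|l|c|c|c|}
\hline
Graph class & Gupta et al.~\cite{GJS} & Theorem~\ref{thm:algo} & Impossible unless $\fpt=\wone$\\
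\hline
Bipartite & $(2k)^k$ & $6.75^k$ & $2^{o(k)}$ (Thm.~\ref{thm:bip})\\
Triangle free & $(4k^2)^k$ & $(e(k+3))^k$ & $k^{o(k)}$ (Cor.~\ref{cor:subgraph})\\
$\G_f$, $f$ regular & $(k\,r(k))^k$ & $(e(r(k)+1))^k$ & $r(k)^{o(k)}$ (Thm.~\ref{thm:main})\\
\hline
\end{tabular}
\smallskip
\caption{Running times for \sbmwis, with polynomial factors omitted.}
\end{table}

\subsection{A closer look at the lower bound}

We reduce from the problem of finding a $q$-clique in an $N$-vertex graph, and ensure that $k\log r(k)\le\gamma(q)\log N$ for a computable function $\gamma$. That a bound of this kind suffices is a known principle~\cite{ADF,CG}. For triangle free graphs, it means that each solution vertex has to carry $\Omega(\log k)$ bits. A choice among many options is normally encoded by a clique, and cliques are not available here. We proceed in three steps.

\begin{description}
\item[I. A rigid random graph.] We build a graph of large girth with many nearly maximum independent sets that are far apart. These are our codewords. The graph is rigid in the following sense: a nearly maximum independent set dominates all but a few vertices.

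\item[II. Reading a codeword.] We would like to have, for each codeword, a vertex adjacent to everything outside it. This would create triangles. We therefore pass the codeword through several independent layers, as in the generalized Mycielski construction (see~\cite{Tardif}), and read it in the last layer. Rigidity ensures that it does not pay to corrupt the codeword on the way. We call the resulting gadget a \emph{selector}.

\item[III. Sharing one budget.] A selector contains huge independent sets, so it works only when the solution can use few of its vertices. There is just one budget $k$ for all $q$ selectors. We give the selectors geometrically decreasing sizes and weights, so that each of them tolerates the budget meant for all the later ones.
\end{description}

Section~\ref{sec:algo} proves Theorem~\ref{thm:algo}. Section~\ref{sec:selectors} carries out Step III and proves Theorem~\ref{thm:bip}. Section~\ref{sec:main} carries out Steps I and II, and proves the remaining results.

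\section{\sbmwis: A faster algorithm on independence friendly classes}\label{sec:algo}

In this section, we prove Theorem~\ref{thm:algo}. The idea is that an optimal solution departs from the greedy algorithm fewer than $f^{-1}(k)$ times in total. The proof uses the lowest point of a lattice path, as in the cycle lemma~\cite{DM}.

We may assume that $1\le k\le|V(G)|$. Order the vertices by nonincreasing weight. Among the heaviest independent sets of size at most $k$, let $S$ be the one whose characteristic vector is lexicographically largest. Note that $S\neq\emptyset$. A vertex $v\notin S$ is \emph{skipped} if it precedes the last vertex of $S$ and is not adjacent to any vertex of $S$ that precedes $v$.

\begin{lemma}\label{lem:skip}
There is no independent set of $|S|$ skipped vertices.
\end{lemma}

\begin{proof}
Suppose that $J$ is such a set, and list $S\cup J$ in order. The \emph{height} of a prefix of the list is its number of vertices from $J$ minus its number of vertices from $S$. Let $A$ be the shortest prefix of minimum height, and let $B$ be the rest of the list. Both the empty prefix and the whole list have height $0$, so $B$ is not empty.

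Every prefix of $B$ has at least as many vertices from $J$ as from $S$. Hence the first vertex $v$ of $B$ lies in $J$. Also, for every $i\le|S\cap B|$, the $i$th vertex of $J\cap B$ exists and precedes the $i$th vertex of $S\cap B$. The last vertex of the list is in $S$, so $|S\cap B|\ge1$.

Let $S'$ consist of $S\cap A$ and the first $|S\cap B|$ vertices of $J\cap B$. These vertices of $J$ are skipped and come after $S\cap A$, so $S'$ is independent. Moreover, $|S'|=|S|$ and $w(S')\ge w(S)$. Finally, $S'$ agrees with $S$ before $v$ and contains $v$. This contradicts the choice of $S$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:algo}]
The skipped vertices induce a graph of the class with no independent set of size $k$. So there are at most $b=\lceil f^{-1}(k)\rceil-1$ of them.

The algorithm scans the vertices in order. It ignores a vertex that is adjacent to one already taken. At every other vertex, it branches into \emph{take} and \emph{skip}, allowing at most $k$ takes and $b$ skips on a branch. It returns the heaviest set seen at any node of the search tree. The set $S$ is one of these sets.

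The decisions leading to a node form a prefix, of length at most $|V(G)|$, of a string with exactly $k$ takes and $b$ skips. Thus, there are at most $(|V(G)|+1)\binom{b+k}{k}$ nodes, and $\binom{b+k}{k}\le(e(r(k)+1))^k$. For bipartite graphs, $f^{-1}(k)=2k$ and $\binom{3k}{k}\le(27/4)^k$. \qed
\end{proof}

\section{\sbmwis: Lower bounds from selectors}\label{sec:selectors}

We first state what we need from a gadget that chooses one of $N$ options.

\begin{definition}
Let $\ell$ and $\Delta$ be positive integers. An \emph{$(\ell,\Delta)$-selector} of \emph{value} $\omega$ is a graph $\Gamma$ with positive integer vertex weights and pairwise disjoint vertex sets $Z_1,\dots,Z_N$, called \emph{ports}, such that the following hold for $Z=Z_1\cup\dots\cup Z_N$.
\begin{description}
\item[(S1)] For every $x\in[N]$, some independent set of size $\ell$ and weight $\omega$ avoids $Z\setminus Z_x$.
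\item[(S2)] Every independent set of size at most $\ell+\Delta$ has weight at most $\omega$. If such a set has weight $\omega$, then it has size at least $\ell$ and meets $Z$.
\end{description}
\end{definition}

Deleting the vertices of some, but not all, ports leaves a selector. The \emph{$t$-fold blow-up} of $\Gamma$ has $t$ copies of every vertex, each with the original weight. Two copies are adjacent exactly when their originals are.

\begin{obs}\label{obs:blowup}
The $t$-fold blow-up of an $(\ell,\Delta)$-selector of value $\omega$ is a $(t\ell,t\Delta)$-selector of value $t\omega$, whose ports are the blow-ups of the original ports.
\end{obs}

\begin{proof}
For (S1), take all copies of the original set. For (S2), list an independent set of size at most $t(\ell+\Delta)$ so that copies of the same vertex are consecutive, and deal the list cyclically into $t$ piles. Each pile is a copy of an independent set of $\Gamma$ of size at most $\ell+\Delta$. Now apply (S2) to every pile. \qed
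\end{proof}

\subsection{A reduction from \clique}\label{ss:reduction}

An instance $(F,q)$ of \clique asks whether the graph $F$ has $q$ pairwise adjacent vertices. The problem is \wone-complete with parameter $q$~\cite{DF}. Let $V(F)=[N]$, where $N,q\ge2$. Let $\Gamma$ be an $(\ell,\Delta)$-selector with $N$ ports, value $\omega$ and largest weight $w^*$. Put
\[
Q=\binom q2,\qquad T=\lceil\ell/\Delta\rceil+1,\qquad t_i=QT^{q-i}\ \ (i\in[q]),\qquad k=Q+\ell\sum_{i=1}^q t_i .
\]
Note that $k\le q^2T^q\ell$. For $i\in[q+1]$, let $\lambda_i=(kw^*+1)^{q+1-i}$. We build a weighted graph $G$ as follows.
\begin{itemize}
\item For $i\in[q]$, add the $t_i$-fold blow-up $\Gamma_i$ of $\Gamma$, with all weights multiplied by $\lambda_i$.
\item For $1\le i<j\le q$ and every ordered pair $(x,y)$ with $xy\in E(F)$, add a \emph{checker} $(i,j,x,y)$ of weight $1$. Join it to all vertices in the ports of $\Gamma_i$ other than port $x$, and to all vertices in the ports of $\Gamma_j$ other than port $y$.
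\end{itemize}
The target is $\rho=Q+\sum_{i=1}^q\lambda_it_i\omega$.

\begin{lemma}\label{lem:reduction}
$F$ has a clique of size $q$ if and only if $G$ has an independent set of size at most $k$ and weight at least $\rho$.
\end{lemma}

\begin{proof}
Let $x_1,\dots,x_q$ form a clique. In each $\Gamma_i$, take the set given by (S1) for $x_i$, and add the $Q$ checkers $(i,j,x_i,x_j)$. This is an independent set of size $k$ and weight $\rho$.

For the converse, let $S$ be independent, with $|S|\le k$ and weight at least $\rho$. Write $S_i=S\cap V(\Gamma_i)$. We show by induction on $i$ that $S_i$ has weight exactly $\lambda_it_i\omega$, has size at least $t_i\ell$, and meets a port of $\Gamma_i$.

Suppose that this holds for all smaller indices. Since $\sum_{j>i}t_j=(t_i-Q)/(T-1)$ and $\ell\le\Delta(T-1)$,
\[
|S_i|\le k-\ell\sum_{j<i}t_j\le t_i\ell+\Delta(t_i-Q)+Q\le t_i(\ell+\Delta).
\]
By Observation~\ref{obs:blowup}, $S_i$ has weight at most $\lambda_it_i\omega$. If its weight is smaller, then it is smaller by at least $\lambda_i$. The vertices of $S$ outside $\Gamma_1,\dots,\Gamma_i$ weigh at most $kw^*\lambda_{i+1}<\lambda_i$ in total, so $S$ would miss the target. Thus equality holds, and (S2) completes the induction step.

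For every $i$, choose $x_i$ such that $S$ meets port $x_i$ of $\Gamma_i$. Every checker in $S$ is of the form $(i,j,x_i,x_j)$. To reach the target, $S$ must contain $Q$ checkers. Hence $x_ix_j\in E(F)$ for all $i<j$. \qed
\end{proof}

If $f$ is regular, then there is an integer $a\ge1$ such that
\begin{equation}\label{eq:growth}
r(zx)\le z^a\,r(x)\qquad\text{for all }z\ge2\text{ and }x>0 .
\end{equation}
Indeed, $r(zx)\le C^{\lceil\log z\rceil}r(x)\le z^{2\log C}r(x)$.

\begin{lemma}\label{lem:transfer}
Let $f$ be regular and let $\G$ be a graph class. Suppose that for every $N\ge2$ we can compute, in time $N^{\Oh(1)}$, an $(\ell,\Delta)$-selector with $N$ ports and its value, such that
\[
w^*=\Oh(1),\qquad \ell=\Oh(\Delta),\qquad \ell\log r(\ell)=\Oh(\log N),
\]
and all graphs $G$ built from it as above belong to $\G$. If \sbmwis with unary weights can be solved on $\G$ in time $r(k)^{o(k)}\ptime$, then $\fpt=\wone$.
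\end{lemma}

\begin{proof}
Given $(F,q)$, build the instance of Lemma~\ref{lem:reduction}. Since $T=\Oh(1)$, we have $k\le 2^{\Oh(q)}\ell$. By~\eqref{eq:growth} and $r\ge2$, there is a computable function $\gamma$ with
\[
k\le k\log r(k)\le\gamma(q)\log N .
\]
The weights are at most $(kw^*+1)^{q+1}$, and $(\log N)^{q+1}\le q^{\Oh(q)}N$. So the instance can be written in unary in time $\gamma'(q)N^{\Oh(1)}$ for a computable function $\gamma'$.

Now run the assumed algorithm, which takes time $r(k)^{k/\iota(k)}\ptime$. If $\iota(k)\ge\gamma(q)$, then the first factor is at most $N$. Otherwise $k$, and with it the first factor, is bounded by a computable function of $q$. Thus, \clique is fixed-parameter tractable. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bip}}

Let $h$ be the least multiple of $8$ with $h\ge6\log N$. A Hamming ball of radius $h/4$ in $\{0,1\}^h$ has at most $2^{5h/6}$ points. So we can greedily find, in time $2^{\Oh(h)}$, a set of $N$ words at pairwise distance at least $h/4$. View each word $c$ as an $h$-element subset of $L=[h]\times\{0,1\}$. Any two of these subsets share at most $3h/4$ elements.

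The graph $\Gamma$ contains $L$ as an independent set of vertices of weight $2$. For each word $c$, it has a port $Z_c$ of $3h$ vertices of weight $1$, each with neighborhood $L\setminus c$. The set $c\cup Z_c$ is independent, and has size $4h$ and weight $5h$. Consider any independent set $S$ of size at most $4h+h/8$.
\begin{itemize}
\item If $S$ meets no port, then $w(S)\le4h$.
\item If $S$ meets at least two ports, then $w(S)=|S|+|S\cap L|\le4h+h/8+3h/4<5h$.
\item If $Z_c$ is the only port that $S$ meets, then $S\subseteq c\cup Z_c$.
\end{itemize}
Hence $\Gamma$ is a $(4h,h/8)$-selector of value $5h$. The graph $G$ is bipartite, with all port vertices on one side and all other vertices on the other. Lemma~\ref{lem:transfer} with $r(x)=2$ proves the theorem. \qed

\section{Beyond bipartite graphs: Selectors without short odd cycles}\label{sec:main}

The selector above has $2^{\Theta(h)}$ ports and solutions of size $\Oh(h)$. In this section, we obtain $d^{\Omega(h)}$ ports with solutions of size $\Oh(h)$, where $d$ may be as large as a fixed power of $h$. Hidden constants may depend on $f$, $g$ and $\eps$, but not on $d$ or $h$.

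\subsection{A rigid graph with many large independent sets}

For an independent set $I$ of a graph, let $\free(I)$ be the set of vertices that are neither in $I$ nor adjacent to a vertex of $I$.

\begin{lemma}\label{lem:core}
Fix integers $g\ge1$ and $1/\eps\ge12$. Let $d$ be a sufficiently large integer, let $h\ge d^{4g+3}$ be a multiple of $8/\eps$, and put $\hat h=(1+12\eps)h$. In deterministic time $d^{\Oh(h)}$, we can construct a graph $R$ on at most $hd$ vertices and a family $\Code$ of independent sets of $R$ such that the following hold.
\begin{description}
\item[(R1)] $R$ has no cycle of length at most $2g+1$, and every subgraph of $R$ on at most $h/d^2$ vertices is $4$-colorable.
\item[(R2)] Every independent set $I$ with $|I|\ge3h/4$ satisfies $|\free(I)|\le4(\hat h-|I|)$. In particular, no independent set has more than $\hat h$ vertices.
\item[(R3)] $|\Code|\ge d^{\eps h/3}$. Every member of $\Code$ has between $(1-\eps)h$ and $h$ vertices, and any two members share at most $h/2$ vertices.
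\end{description}
\end{lemma}

The ingredients of the proof are classical. We use a second moment estimate in the spirit of Frieze~\cite{Frieze}, and the deletion method of Erd\H{o}s~\cite{Erdos} applied to a maximal disjoint family, as in Krivelevich~\cite{Kriv}. Properties (R2) and (R3) reflect the known behavior of large independent sets in random graphs~\cite{CE}. We need all three properties at once, and in deterministic time $d^{\Oh(h)}$. For this we combine the estimates in one potential function and apply the method of conditional expectations~\cite{AS}.

\begin{proof}
Choose a multiple $p$ of $1/h$ such that
\[
1-p=d^{-2\beta/h}\qquad\text{for some }\beta\in[1-2\eps,\,1-\eps].
\]
This is possible because the admissible values of $p$ form an interval of length $\Omega((\ln d)/h)$. Note that $p\le(2\ln d)/h$ and $\beta\ge5/6$. Consider the random graph on $[h]\times[d]$ in which every pair of vertices is an edge independently with probability $p$.

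A \emph{transversal} is a set with exactly one vertex in $\{i\}\times[d]$ for each $i\in[h]$. A vertex set $U$ is an \emph{obstacle} if either $3\le|U|\le2g+1$ and $U$ spans at least $|U|$ edges, or $2g+1<|U|\le h/d^2$ and $U$ spans at least $2|U|$ edges. We define four random variables.
\begin{itemize}
\item $X$ counts the independent transversals. Its mean is $\mu=d^h(1-p)^{\binom h2}$.
\item $P$ counts the ordered pairs of independent transversals, possibly equal, that share more than $h/2$ vertices.
\item $B_1$ counts the pairs $(I,Y)$ such that $I$ is independent, $3h/4\le|I|\le h$, $Y\subseteq\free(I)$ and $|Y|=4(h-|I|)+12\eps h$.
\item $B_2$ counts the families of pairwise disjoint obstacles whose union has between $\eps h$ and $2\eps h$ vertices.
\end{itemize}

\begin{clm}\label{clm:second}
$\Ex[X^2]\le2^h\mu^2$ and $\Ex[P]\le2^hd^{-\eps h/2}\mu^2$.
\end{clm}

\begin{proof}
The expected number of ordered pairs of independent transversals with exactly $j$ common vertices is at most
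\[
\binom hj d^{2h-j}(1-p)^{2\binom h2-\binom j2}=\mu^2\binom hj d^{-j+\beta j(j-1)/h}\le\mu^2\binom hj d^{-\eps j}.
\]
Sum over all $j$ for the first bound, and over $j>h/2$ for the second. \qed
\end{proof}

\begin{clm}\label{clm:b1}
$\Ex[B_1]\le8^{-h}$.
\end{clm}

\begin{proof}
Fix $j=|I|$ and $y=4(h-j)+12\eps h$. We have $\binom{hd}{i}\le d^ih^i/i!\le e^hd^i$ for every $i$. So the expected number of pairs of these sizes is at most
\[
e^{2h}d^{j+y}(1-p)^{\binom j2+jy}\le e^{2h}\,d^{\,1+j(1-\beta j/h)-y(2\beta j/h-1)} .
\]
Since $1-\beta j/h\le(1-\beta)+(1-j/h)$, we have $j(1-\beta j/h)\le2\eps h+h-j$. Since $\beta\ge5/6$ and $j\ge3h/4$, we have $2\beta j/h-1\ge1/4$. Thus, the exponent of $d$ is at most $1-\eps h$. Summing over $j$ gives $\Ex[B_1]\le he^{2h}d^{1-\eps h}\le8^{-h}$ for large $d$. \qed
\end{proof}

\begin{clm}\label{clm:b2}
$\Ex[B_2]\le8^{-h}$.
\end{clm}

\begin{proof}
Let $\nu_j$ be the expected number of obstacles of size $j$. Then
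\begin{align*}
\nu_j&\le\Big(\frac{ehd}{j}\Big)^j\Big(\frac{ejp}{2}\Big)^{j}\le(e^2d\ln d)^j&&\text{if }3\le j\le2g+1,\\
\nu_j&\le\Big(\frac{ehd}{j}\Big)^j\Big(\frac{ejp}{4}\Big)^{2j}\le\Big(\frac{e^3\ln^2d}{4d}\Big)^j&&\text{if }2g+1<j\le h/d^2 .
\end{align*}
For large $d$, the quantity $d^{j/2}\nu_j$ is at most $d^{2j}$ in the first case and at most $2^{-j}$ in the second. Hence $\sum_jd^{j/2}\nu_j\le2d^{4g+2}+1\le h$. Disjoint sets are obstacles independently of each other, so
\[
\Ex[B_2]\le d^{-\eps h/2}\prod_U\Big(1+d^{|U|/2}\Pr[U\text{ is an obstacle}]\Big)\le d^{-\eps h/2}e^h .
\]
This is at most $8^{-h}$ for large $d$. \qed
\end{proof}

\noindent{\it Derandomization.} Define
\[
\Phi=\frac X\mu-\frac{X^2+d^{\eps h/2}P}{2^{h+2}\mu^2}-2^h(B_1+B_2).
\]
By Claims~\ref{clm:second}--\ref{clm:b2}, $\Ex[\Phi]\ge1-\frac12-2\cdot4^{-h}\ge\frac14$. Decide the pairs of vertices one at a time, never decreasing the conditional expectation of $\Phi$. This yields a graph with $\Phi\ge1/4$.

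Each conditional expectation can be computed exactly in time $d^{\Oh(h)}$. Indeed, each of $X$, $X^2$, $P$ and $B_1$ is a sum of $d^{\Oh(h)}$ indicators of events saying that certain pairs are non-edges. For $B_2$, let $\psi(U)$ be the conditional expectation of the number of partitions of $U$ into obstacles. Then $\psi(\emptyset)=1$ and
\[
\psi(U)=\sum_{U'}\Pr[U'\text{ is an obstacle}]\;\psi(U\setminus U'),
\]
where $U'$ ranges over the subsets of $U$ that contain its first vertex. The probabilities here are conditional, and each is a tail of a binomial distribution. We compute $\psi$ on the $d^{\Oh(h)}$ sets of size at most $2\eps h$, and add up its values on those of size at least $\eps h$. All numbers involved are rationals with $h^{\Oh(1)}$ bits.

\smallskip
\noindent{\it Extracting the family.} For every real $z$, we have $z-z^2/2^{h+2}\le2^h$. So $\Phi\ge1/4$ forces $B_1=B_2=0$. It also gives $X/\mu\ge1/4$ and $d^{\eps h/2}P\le2^{h+2}\mu X$. Therefore
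\[
X^2/P\ge2^{-h-4}d^{\eps h/2}\ge d^{\eps h/3}.
\]
Form an auxiliary graph on the independent transversals, joining two if they share more than $h/2$ vertices. It has $X$ vertices and average degree $P/X-1$. By Tur\'an's bound, the minimum degree greedy algorithm finds an independent set $\Code_0$ of size at least $X^2/P$ in it.

\smallskip
\noindent{\it Removing the obstacles.} Find a maximal family of pairwise disjoint obstacles by exhaustive search, in time $d^{\Oh(h)}$. Every obstacle has at most $\eps h$ vertices and $B_2=0$, so this family covers fewer than $\eps h$ vertices. Delete these vertices from the graph and from the members of $\Code_0$, and call the results $R$ and $\Code$. The members keep at least $(1-\eps)h>h/2$ vertices, so they remain distinct. This proves (R3).

The graph $R$ has no obstacle. Hence it has no cycle of length at most $2g+1$, and each nonempty subgraph on at most $h/d^2$ vertices has a vertex of degree at most $3$. This proves (R1).

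Finally, let $I$ be independent in $R$. If $3h/4\le|I|\le h$, then $B_1=0$ gives
\[
|\free(I)|<4(h-|I|)+12\eps h\le4(\hat h-|I|).
\]
If $|I|>h$, take $I'\subset I$ of size $h$. The set $\free(I')$ has fewer than $12\eps h$ vertices, and contains the disjoint sets $I\setminus I'$ and $\free(I)$. So $|\free(I)|<\hat h-|I|$. This proves (R2). \qed
\end{proof}

\subsection{From the rigid graph to a selector}

Fix $g\ge1$ and define the constants
\[
K=4g+9,\qquad w_i=2(2K)^{g-i}\ \ (0\le i\le g),\qquad W=\sum_{i=0}^gw_i,\qquad \eps=\frac1{200W}.
\]
Let $d$, $h$, $\hat h$, $R$ and $\Code$ be as in Lemma~\ref{lem:core}. We build a weighted graph $\Gamma$ as follows.
\begin{itemize}
\item There are \emph{layers} $L_0,\dots,L_g$, each a copy of $V(R)$. The vertices of $L_i$ have weight $w_i$.
\item Layer $L_0$ induces a copy of $R$, and the other layers are independent sets. For $0\le i<g$, the copy of $u$ in $L_i$ is adjacent to the copy of $v$ in $L_{i+1}$ exactly when $uv\in E(R)$.
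\item For every $c\in\Code$, there is a port $Z_c$ of $h$ vertices of weight $1$. Each of them is adjacent exactly to the copies in $L_g$ of the vertices of $V(R)\setminus c$.
\end{itemize}

\begin{lemma}\label{lem:selector}
For sufficiently large $d$, we can delete ports from $\Gamma$ to obtain an $(\ell,h/8)$-selector with $\ell\le(g+3)h$ and at least $d^{\eps h/4}$ ports. The selector and its value can be computed in time $d^{\Oh(h)}$.
\end{lemma}

\begin{proof}
Let $k_0=Kh/4=(g+2)h+h/4$, and consider an independent set $S$ of $\Gamma$ with $|S|\le k_0$. Let $S_i\subseteq V(R)$ be the set of vertices whose copies in $L_i$ belong to $S$. Put
\[
I_i=S_0\cap\dots\cap S_i\qquad\text{and}\qquad\delta_i=\hat h-|I_i| .
\]
The set $I_i\subseteq S_0$ is independent in $R$, so $\delta_i\ge0$ by (R2).

\begin{clm}\label{clm:layers}
For each $\tau\in\{-1,0,1\}$, we have $\sum_{i=0}^g(w_i+\tau)|S_i|\le\bigl(W+\tau(g+1)\bigr)\hat h-\delta_g$.
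\end{clm}

\begin{proof}
Let $i<g$. Since $S$ is independent, $S_{i+1}\setminus I_i\subseteq\free(I_i)$. If $|I_i|\ge3h/4$, then $|S_{i+1}\setminus I_i|\le4\delta_i$ by (R2). Otherwise $\delta_i\ge h/4$, and $|S_{i+1}\setminus I_i|\le k_0\le K\delta_i$. Since $S_{i+1}\cap I_i=I_{i+1}$, in both cases
\[
|S_{i+1}|\le\hat h-\delta_{i+1}+K\delta_i .
\]
We also have $|S_0|=\hat h-\delta_0$. Multiply the bound on $|S_i|$ by $w_i+\tau>0$ and sum over $i$. For $i<g$, the coefficient of $\delta_i$ is
\[
K(w_{i+1}+\tau)-(w_i+\tau)=-Kw_{i+1}+(K-1)\tau\le0 .
\]
The coefficient of $\delta_g$ is $-(2+\tau)\le-1$. \qed
\end{proof}

For $c\in\Code$, the port $Z_c$ and the copies of $c$ in all layers form an independent set. Its size is at most $k_0$, and its weight is at least
\[
\omega_0:=(1-\eps)hW+h=W\hat h+h-\tfrac{13}{200}h .
\]
We compare $S$ with these sets.

\smallskip
\noindent{\bf Case 1: $S$ meets no port.} Claim~\ref{clm:layers} with $\tau=0$ gives $w(S)\le W\hat h<\omega_0$.

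\smallskip
\noindent{\bf Case 2: $S$ meets two distinct ports $Z_c$ and $Z_{c'}$.} Then $S_g\subseteq c\cap c'$, so $\delta_g\ge h/2$ by (R3). Claim~\ref{clm:layers} with $\tau=-1$ gives
\[
w(S)=|S|+\sum_{i=0}^g(w_i-1)|S_i|\le k_0+(W-g-1)\hat h-\frac h2\le W\hat h+\frac{3h}4<\omega_0 .
\]

\noindent{\bf Case 3: $S$ meets exactly one port.} Claim~\ref{clm:layers} with $\tau=1$ gives $|S|+w(S)\le(W+g+1)\hat h+2h$. If $w(S)\ge\omega_0$, then, using $g+1\le W$,
\[
|S|\le(g+1)\hat h+h+\tfrac{13}{200}h\le(g+2)h+\tfrac{25}{200}h=k_0-\frac h8 .
\]

It remains to make all ports equally good. For $c\in\Code$, let $\omega_c$ be the largest weight of an independent set of size at most $k_0$ inside $L_0\cup\dots\cup L_g\cup Z_c$. Let $\ell_c$ be the least size of a set attaining it. We compute these numbers by exhaustive search in time $d^{\Oh(h)}$. We have $\omega_c\ge\omega_0$, and so $\ell_c\le k_0-h/8$ by Cases 1 and 3.

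The pair $(\omega_c,\ell_c)$ takes $\Oh(h^2)$ values. By (R3), for large $d$ some value $(\omega,\ell)$ is shared by at least $d^{\eps h/4}$ members of $\Code$. Keep their ports and delete the others. Now (S1) holds by definition. For (S2), an independent set of size at most $\ell+h/8\le k_0$ and weight at least $\omega\ge\omega_0$ meets exactly one port $Z_c$, by Cases 1 and 2. By the definitions of $\omega_c$ and $\ell_c$, it has weight exactly $\omega$ and size at least $\ell$. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{ss:mainproof}

Since $r\ge2$, the class $\G_{f,g}$ contains all bipartite graphs. If $r$ is bounded, then Theorem~\ref{thm:bip} gives the result. So assume that $r$ is unbounded. Increasing $g$ only shrinks the class, so we may also assume that $r(g/3)\ge6$.

\smallskip
\noindent{\bf Choice of parameters.} Let $a$ be as in~\eqref{eq:growth}, let $\kappa=(a+1)(4g+3)$, and put
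\[
d=d(h)=\big\lfloor\lceil r(h)\rceil^{1/\kappa}\big\rfloor .
\]
Then $d(h)\to\infty$ and $\log d(h)=\Theta(\log r(h))$. For large $h$, we have $d^\kappa\le2r(h)\le2r(1)h^a\le h^{a+1}$, and so $h\ge d^{4g+3}$. Since $\kappa\ge6a+8$, inequality~\eqref{eq:growth} also gives
\begin{equation}\label{eq:d}
r(h/d^6)\ge r(h)/d^{6a}\ge d^{\kappa-6a}/2\ge d^4 .
\end{equation}

Fix a constant $h_0$ such that, for $h\ge h_0$, these inequalities hold, $d\ge9$, and $d$ is large enough for Lemmas~\ref{lem:core} and~\ref{lem:selector}. Given $N$, let $h\ge h_0$ be the least multiple of $8/\eps$ with $d(h)^{\eps h/4}\ge N$. By minimality and~\eqref{eq:growth}, $h\log r(h)=\Oh(\log N)$.

Lemma~\ref{lem:selector} now gives a selector in time $d^{\Oh(h)}=N^{\Oh(1)}$, and we keep exactly $N$ of its ports. Its weights are bounded by a constant. As $\ell\le(g+3)h$ and $\Delta=h/8$, we have $\ell=\Oh(\Delta)$ and $\ell\log r(\ell)=\Oh(\log N)$. By Lemma~\ref{lem:transfer}, it remains to show that the graph $G$ of Section~\ref{ss:reduction} belongs to $\G_{f,g}$.

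\smallskip
\noindent{\bf No short odd cycles.} Assign \emph{level} $i$ to all copies of vertices of $L_i$, level $g+1$ to all port vertices, and level $g+2$ to the checkers. Every edge of $G$ lies inside level $0$ or joins consecutive levels. Sending each copy to its original is a homomorphism from the subgraph on levels $0,\dots,g$ to $R$.

An odd cycle of $G$ must use an edge inside level $0$. If it reaches level $g+1$, then its length is at least $2g+3$. Otherwise it maps to an odd closed walk of the same length in $R$, and this length exceeds $2g+1$ by (R1).

\smallskip
\noindent{\bf Independence friendliness.} Let $G'$ be an induced subgraph of $G$ on $x\ge1$ vertices. It suffices to color $G'$ properly with at most $\chi$ colors, for some $\chi$ with $\chi\le r(x/\chi)$. For then $f^{-1}(x/\chi)\ge x$, and the largest color class has at least $x/\chi\ge f(x)$ vertices. Two colors suffice outside level $0$, and on level $0$ we use a coloring of the image in $R$.
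\begin{itemize}
\item If $x\le2g+1$, then $G'$ is bipartite. Take $\chi=2$.
\item If $2g+1<x\le h/d^2$, then (R1) lets us take $\chi=6$. Here $r(x/6)\ge r(g/3)\ge6$.
\item If $x>h/d^2$, split $V(R)$ into at most $2d^3$ sets of size at most $h/d^2$. By (R1), $8d^3+2\le d^4$ colors suffice. Take $\chi=d^4$. Here $r(x/\chi)\ge r(h/d^6)\ge\chi$ by~\eqref{eq:d}.
\end{itemize}
Hence $G\in\G_{f,g}$, which proves the theorem. \qed

\subsection{Consequences for forbidden subgraphs and for allocation}

\begin{proof}[of Corollary~\ref{cor:subgraph}]
Let $t=|V(D)|$. A graph without a copy of $D$ has no clique of size $t$. By Ramsey's theorem, if its independence number is $\alpha\ge1$, then it has fewer than $\binom{\alpha+t-1}{t-1}\le(2\alpha)^t$ vertices. So the class is an $f$-ifc with $f^{-1}(x)=(2x)^t$, and the upper bound follows from Theorem~\ref{thm:algo}, or already from~\cite{GJS}.

For the lower bound, take instead $f^{-1}(x)=x(x+2)$. Since $D$ has an odd cycle of length at most $t$, no graph in $\G_{f,t}$ contains $D$. Now apply Theorem~\ref{thm:main}. \qed
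\end{proof}

For the allocation problem, we use the color coding algorithm of Gupta et al.

\begin{proposition}[\cite{GJS}]\label{prop:gjs}
If \sbmwis can be solved in time $\theta(k)\ptime$ on a hereditary class, then \sbcffa can be solved in time $2^{\Oh(ns)}\theta(s)\ptime$ on conflict graphs from that class.
\end{proposition}

\begin{proof}[of Corollary~\ref{cor:cffa}]
The upper bound follows from Theorem~\ref{thm:algo} and Proposition~\ref{prop:gjs}.

For the lower bounds, take the instance built in the proof of Theorem~\ref{thm:bip} or~\ref{thm:main}, and add $n-1$ isolated vertices of weight $\rho$. A bipartite graph stays bipartite. In Section~\ref{ss:mainproof}, we may place the new vertices on level $g+2$, so the graph stays in $\G_{f,g}$. Let the weights be the utilities of all $n$ agents, and put $s=k$ and $\eta=\rho$.

A solution of the \sbmwis instance satisfies one agent, and the new jobs satisfy the others. Conversely, in any feasible allocation some agent receives no new job, and her bundle solves the \sbmwis instance. \qed
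\end{proof}

\section{Outlook}

For regular $f$, and assuming $\fpt\ne\wone$, we have shown that $k\log(f^{-1}(k)/k)$ is the best order of the exponent that $f$-independence friendliness alone can guarantee for \sbmwis. A particular $f$-ifc may of course be easier.

Three questions remain open. (i) Our reduction relies on weights. Can unweighted {\sc Independent Set} be solved in time $k^{o(k)}\ptime$ on triangle free graphs? (ii) Our graphs contain large complete bipartite subgraphs. What is the optimal running time when the forbidden subgraph $D$ is bipartite, for instance a $4$-cycle? (iii) Corollary~\ref{cor:cffa} is tight for a fixed number of agents. Can the factor $2^{\Oh(ns)}$ be improved when both $n$ and $s$ grow?

\end{document}
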